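# SOC-Lip: Nonexpansive Closed-Form Layers for Second-Order Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard-constraint layer should repair an infeasible network output without amplifying the network's errors. For second-order cone (SOC) constraints, the Euclidean projection is nonexpansive but has no closed form. The recent SOC-Net layer needs at most one quartic root per cone, but its Lipschitz constant grows with the condition number $\kappa$ of the constraint matrix. We ask whether this growth is the price of a closed form. For one constraint, it is not. We construct SOC-Lip, an exactly feasible, 1-Lipschitz layer for an arbitrary feasible SOC constraint. It uses only arithmetic, sign tests, and square roots, needs no interior point, and has an operation count that depends only on the dimensions. For several separable constraints, its Lipschitz bound depends only on the relative position of their row spaces. This remaining dependence is unavoidable: already for two separable constraints, every closed-form layer has Lipschitz constant $\Omega(\kappa)$ on some family of instances.

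**Keywords:** Hard-constrained neural networks, second-order cone constraints, nonexpansive retractions, secular equation

## 1. Introduction

Learned controllers and surrogate models often end in a layer that maps the raw output into a feasible set. The Lipschitz constant of this layer bounds how much it amplifies approximation errors and gradients. It should therefore be small however the constraints are scaled or shaped.

The Euclidean projection has the best possible constant, one, but is computed by a solver (Agrawal et al., 2019; Min and Azizan, 2024). Unrolled corrections generally become feasible only in the limit (Goertzen et al., 2026; Zhu et al., 2026). For ellipsoids, Findeisen et al. (2026) keep every iterate feasible, with an error bound that depends on the conditioning and on the raw output. Radial layers are explicit but need an interior point (Tordesillas et al., 2023; Schneider and Kuhn, 2026).

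SOC-Net (Oh et al., 2026) needs neither a solver nor an interior point. It projects in a metric induced by the constraint matrix $M$, which lowers the degree of the multiplier equation to four. In exchange, its Lipschitz bound and its approximation bound carry the condition number of $M$. To our knowledge, no closed-form layer was known to avoid such a factor, even for general ellipsoids.

We propose SOC-Lip, which keeps the Euclidean metric and changes the multiplier equation. A suitably overestimated multiplier still gives a nonexpansive map, and the freedom in choosing it is enough to make the equation piecewise quadratic.

Several ingredients are classical. The exact multiplier equation is the secular equation of trust-region methods (Moré and Sorensen, 1983), and low-degree surrogates are standard inside iterative solvers for such equations (Bunch et al., 1978). Overshooting to reach exact feasibility goes back to Motzkin and Schoenberg (1954). On the negative side, Bajaj (1988) used Galois theory to exclude formulas in geometric optimization, and Bienstock et al. (2020) give an SOC system with only irrational solutions.

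We make three contributions.

- For one SOC constraint, we give a closed-form nonexpansive retraction onto the feasible set (Theorem 5). It removes the condition number from the approximation bound (Corollary 6).
- For separable constraints, we bound the Lipschitz constant independently of the shapes of the individual constraints (Theorem 7).
- For two or more separable constraints, we show that the order of SOC-Net's bound is optimal among closed-form layers (Theorem 8).

## 2. Problem Formulation

A backbone network $f:\mathcal X\to\mathbb R^n$ produces a raw output $y=f(x)$. The corrected output must lie in

$$\mathcal S=\{y:\ \|A_iy+b_i\|\le c_i^\top y+d_i,\ i=1,\dots,p\},\qquad A_i\in\mathbb R^{k_i\times n}. \tag{1}$$

The coefficients depend on $x$, which we usually suppress, and all norms are Euclidean. Following Oh et al. (2026), let $M_i=[c_i^\top;A_i]$ and $M=[M_1;\dots;M_p]$. Let $\kappa_+(M)$ be the ratio of the largest to the smallest nonzero singular value.

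**Assumption 1 (Feasibility and separability).** The set $\mathcal S$ is nonempty, and $\operatorname{rank}M=\sum_i\operatorname{rank}M_i$.

For $p=1$, the rank condition is automatic. We ask three things of a layer $R$:

1. *Retraction:* $R(y)\in\mathcal S$ for all $y$, and $R(y)=y$ for $y\in\mathcal S$.
2. *Nonexpansiveness:* $\|R(y)-R(y')\|\le\|y-y'\|$.
3. *Closed form:* for given dimensions, one finite decision tree computes $R(y)$ from $y$ and the coefficients. It uses real constants, arithmetic, sign tests, and square roots.

Pseudoinverses, Gram–Schmidt bases, and characteristic polynomials all have closed forms in this sense. An *extended* closed form may also take real radicals and real roots of polynomials of degree at most four. SOC-Net with an exact root is of this kind.

**Remark.** The Euclidean projection has no extended closed form, even for $p=1$ and $n=5$ (Appendix F). SOC-Net is $\kappa_+(M)$-Lipschitz, and this order is attained. For $\|Ay\|\le1$ with $A=\operatorname{diag}(1,\kappa)$, it sends infeasible points to $y/\|Ay\|$. At $y=(1,1/\kappa)/\sqrt2$, the Jacobian of this map has norm $(\kappa+\kappa^{-1})/2$.

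## 3. SOC-Lip: A Nonexpansive Layer from a Quadratic Equation

We begin with an ellipsoid in principal axes, where a short formula is available. We then treat an arbitrary constraint without computing its axes, and finally combine separable constraints. Propositions 1–4 are proved in Appendices A–D.

### 3.1 Diagonal case

Let $\mathcal S=\{y:\sum_ih_iy_i^2\le1\}$ with $h_i\ge0$. As in spectral regularization (Engl et al., 1996), we shrink each coordinate by a filter. Define

$$\psi(s)=\begin{cases}1-s,&0\le s\le\frac13,\\[2pt] \frac56-\frac s2,&\frac13\le s\le1,\\[2pt] \frac1{3s},&s\ge1.\end{cases}$$

Leave feasible points unchanged, and send $y\notin\mathcal S$ to

$$z_i=\sqrt{\psi(\lambda h_i)}\;y_i,\qquad\text{where $\lambda>0$ solves}\quad\sum_ih_i\,\psi(\lambda h_i)\,y_i^2=1. \tag{2}$$

The equation has at most $2n$ breakpoints. Between them, multiplying by $\lambda$ makes it quadratic, so (2) costs $O(n\log n)$ operations.

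**Proposition 1 (Diagonal layer).** *The map (2) is a nonexpansive retraction onto $\mathcal S$.*

### 3.2 General case

For a single constraint, put $\ell(y)=c^\top y+d$ and

$$q(y)=\|Ay+b\|^2-\ell(y)^2,\qquad H=A^\top A-cc^\top,\qquad m(y)=\tfrac12\nabla q(y).$$

A feasible constraint has one of three types (Lemma 9).

- *Degenerate:* $q\ge0$ everywhere. Then $\mathcal S=\{m=0,\ \ell\ge0\}$. The layer projects onto the affine space $\{m=0\}$ and then, within it, onto $\{\ell\ge0\}$.
- *Convex:* $H\succeq0$ and $\inf q<0$. Then $\mathcal S=\{q\le0\}$, and we set $\Lambda=[0,\infty)$.
- *Hyperbolic:* $H$ has one negative eigenvalue $-\nu$. Then $\mathcal S$ is one sheet of $\{q\le0\}$. We set $\Lambda=[0,\lambda_0]$, where $0.9\le\lambda_0\nu\le0.92$.

Consider the last two types. The stationarity condition of the Euclidean projection defines the curve

$$z_\lambda(y)=y-\lambda(I+\lambda H)^{-1}m(y).$$

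In an orthonormal eigenbasis of $H$, with eigenvalues $h_i$,

$$q(z_\lambda(y))=q(y)-\sum_i\frac{\lambda(2+\lambda h_i)}{(1+\lambda h_i)^2}\,m_i(y)^2. \tag{3}$$

We replace the constant $2$ by $7/4$ and then allow a small perturbation. Let

$$\phi_*(\lambda,h)=\frac{\lambda(7/4+\lambda h)}{(1+\lambda h)^2}.$$

Call $\phi$ *admissible* if, for each eigenvalue $h$ of $H$, the function $\phi(\cdot,h)$ is continuous on $\Lambda$, has finitely many rational pieces, and satisfies

$$\operatorname{err}(\phi):=(1+\lambda h)^2\max\Bigl\{\frac{|\phi-\phi_*|}{\lambda},\ |\partial_\lambda(\phi-\phi_*)|\Bigr\}\le\frac1{200}\qquad(0<\lambda\in\Lambda). \tag{4}$$

Derivatives at breakpoints are one-sided. With the matrix function $\Phi(\lambda)=\phi(\lambda,H)$, define

$$q_\lambda(y)=q(y)-m(y)^\top\Phi(\lambda)m(y),\qquad \lambda(y)=\min\{\lambda\in\Lambda:q_\lambda(y)\le0\},\qquad Z(y)=z_{\lambda(y)}(y). \tag{5}$$

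Let $\Omega=\mathbb R^n$ in the convex type. In the hyperbolic type, let $\Omega$ be the sheet of $\{q_{\lambda_0}\le0\}$ that contains $\mathcal S$.

**Proposition 2 (Overestimated multipliers).** *For every admissible $\phi$, the map $Z$ is a well-defined nonexpansive retraction from $\Omega$ onto $\mathcal S$.*

**Proposition 3 (A piecewise quadratic equation).** *There is an admissible $\phi$ for which $\Lambda$ splits into $O(n\log 2n)$ intervals, on each of which*

$$\Phi(\lambda)=\lambda^{-1}\Phi_{-1}+\Phi_0+\lambda\Phi_1 .$$

*The breakpoints, these matrices, and a valid $\lambda_0$ have closed forms in $H$ with polynomially many operations.*

**Proposition 4 (Entering the domain).** *In the hyperbolic type, two explicit steps give a closed-form nonexpansive retraction $G:\mathbb R^n\to\Omega$.*

Proposition 4 holds because $\lambda_0$ is close to the pole $1/\nu$, which makes $\Omega$ nearly flat whatever the shape of $\mathcal S$. The SOC-Lip layer is

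$$R=Z\circ G, \tag{6}$$

with $G$ the identity in the convex type. To evaluate $Z$ at an infeasible point, find the interval on which $q_\lambda$ reaches zero, solve one quadratic equation, and solve one linear system.

### 3.3 Multiple SOC constraints

Let the rows of $U_i$ be an orthonormal basis of the row space of $M_i$, and let $U=[U_1;\dots;U_p]$. The $i$th constraint is an SOC constraint on the vector $U_iy$. Let $R_i$ be its SOC-Lip layer, and define

$$R(y)=y+U^+\bigl([R_1(U_1y);\dots;R_p(U_py)]-Uy\bigr). \tag{7}$$

This is the pull-back used by HardNet and SOC-Net, with $U$ in place of $M$.

## 4. Nonexpansiveness, approximation, and optimality

We now state the guarantees, which are proved in Appendices E and F.

**Theorem 5 (One constraint).** *For every feasible SOC constraint, SOC-Lip is a nonexpansive retraction onto $\mathcal S$. It has a closed form whose operation count is polynomial in the dimensions, and at most two of its square roots depend on $y$. On strictly feasible constraints, it is jointly continuous in $(y,A,b,c,d)$.*

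The layer is therefore differentiable almost everywhere in $y$, with a Jacobian of norm at most one. For $y\in\Omega\setminus\mathcal S$ away from breakpoints, differentiating (5) gives

$$DZ=(I+\lambda H)^{-1}\Bigl(I-\frac{2(I+\lambda H)^{-1}mm^\top(I-H\Phi(\lambda))}{m^\top\Phi'(\lambda)m}\Bigr).$$

**Corollary 6 (Approximation).** *Let $p=1$, and let $R_x$ be the layer for the input $x$.*

*(a) If $f^\star(x)\in\mathcal S(x)$ for all $x$, then*

$$\sup_x\|R_x(f(x))-f^\star(x)\|\le\sup_x\|f(x)-f^\star(x)\|.$$

*If $f$ and the coefficients are continuous and the constraint is always strictly feasible, then $x\mapsto R_x(f(x))$ is continuous.*

*(b) Put $R^{(1)}=R$ and $R^{(j+1)}(y)=R\bigl((y+jR^{(j)}(y))/(j+1)\bigr)$. Each $R^{(j)}$ is a closed-form nonexpansive retraction, and*

$$\|R^{(j)}(y)-\Pi_{\mathcal S}(y)\|\le\operatorname{dist}(y,\mathcal S)/\sqrt j,$$

*where $\Pi_{\mathcal S}$ is the Euclidean projection.*

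For one constraint, part (a) replaces the factor $\max_x\kappa_+(M(x))$ of Oh et al. (2026) by one, and it needs no constant-rank assumption. Part (b) applies the iteration of Halpern (1967). It reaches any prescribed relative accuracy at a depth independent of the constraint and of $y$.

**Theorem 7 (Separable constraints).** *Under Assumption 1, the layer (7) is a closed-form $\kappa_+(U)$-Lipschitz retraction onto $\mathcal S$. Moreover, $\kappa_+(U)\le\sqrt p\,\kappa_+(M)$.*

The number $\kappa_+(U)$ depends only on the row spaces. It equals one when they are orthogonal, for instance for arbitrarily anisotropic friction cones at distinct contacts. When the row spaces nearly coincide, a large constant cannot be avoided.

**Theorem 8 (Lower bound).** *Let $R$ be a retraction for every strictly feasible separable system of given dimensions. Suppose that either*

*(a) $p=2$, $n=18$, $k_i=10$, and $R$ has an extended closed form; or*

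*(b) $p=3$, $n=12$, $k_i=4$, and $R$ has an extended closed form that may also take exact eigenvalues of symmetric matrices of any size.*

*Then there are $C>0$ and such systems, indexed by small $\epsilon>0$, for which $\kappa_+(M_\epsilon)\to\infty$ as $\epsilon\to0$ and*

$$\operatorname{Lip}(R)\ge\kappa_+(M_\epsilon)/C .$$

The constant and the systems may depend on the layer. Padding with unused coordinates, zero rows, and trivial constraints extends the theorem to larger dimensions. Thus the condition number can be removed in all dimensions exactly when $p=1$.

## 5. Example

Take the ellipse $y_1^2+\kappa^2y_2^2\le1$, the target $(1,0)$, and the raw output $y=(1,1/\kappa)$. As $\kappa\to\infty$, the raw error tends to zero, while the error of SOC-Net tends to $1-1/\sqrt2$. For $\kappa\ge\sqrt3$, the equation in (2) becomes $1-\lambda+1/(3\kappa^2\lambda)=1$, so $\lambda=1/(\sqrt3\kappa)$. The table shows the case $\kappa=10$.

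| Method | Output | Distance to target |
|---|---|---|
| Raw output (infeasible) | $(1,\ 0.1)$ | 0.100 |
| SOC-Net | $(0.707,\ 0.071)$ | 0.301 |
| Euclidean projection | $(0.970,\ 0.024)$ | 0.039 |
| Diagonal layer (2) | $(0.971,\ 0.024)$ | 0.038 |

## 6. Conclusion

One SOC constraint can be enforced in closed form without amplifying any error, whereas two separable constraints in general cannot. These results concern exact real arithmetic, and we report no training experiments. The diagonal layer is short enough to implement directly, but the constant hidden in Proposition 3 is large and has not been optimized. We leave open whether the lower bound for $p=2$ survives when eigenvalues are allowed.

## Appendix A. Proof of Proposition 1

We use the following observation throughout. A continuous semialgebraic map $y\mapsto z$ is smooth along any segment except at finitely many points. On a convex domain, it is therefore nonexpansive if $\|\dot z\|\le\|\dot y\|$ at the remaining points. After removing finitely many more points, the multiplier stays locally in one closed interval between breakpoints, so the chain rule applies. Where the multiplier vanishes locally, $\dot z=\dot y$.

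The function $\psi$ decreases continuously and strictly from $1$ to $0$. Hence the root in (2) is unique, depends continuously on $y$, and tends to zero at $\partial\mathcal S$. So (2) is a continuous retraction.

Outside $\mathcal S$, write

$$\psi_i=\psi(\lambda h_i),\qquad w_i=-\psi'(\lambda h_i)/\psi_i,\qquad v_i=h_iz_i\dot\lambda/2.$$

Differentiating (2) gives $\sqrt{\psi_i}\,\dot y_i=\dot z_i+w_iv_i$ and $\sum_iv_i\dot z_i=0$. Therefore

$$\|\dot y\|^2-\|\dot z\|^2=\sum_i\frac{(1-\psi_i)\dot z_i^2+2(w_i-\psi_i)\dot z_iv_i+w_i^2v_i^2}{\psi_i}.$$

Each numerator has nonnegative diagonal coefficients and determinant $\psi_i\bigl(1-\psi_i-(w_i-1)^2\bigr)$. It remains to check $(w-1)^2\le1-\psi$ on the three pieces.

- For $s\le1/3$, we have $w=1/(1-s)$, and the claim follows from $s\le(1-s)^2$.
- For $1/3\le s\le1$, we have $w\in[3/4,3/2]$ and $1-\psi\ge1/3$.
- For $s\ge1$, we have $w=1/s$, so $(w-1)^2\le1-1/s\le1-\psi$. $\square$

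## Appendix B. Proof of Proposition 2

**Lemma 9 (Types).** *Consider one feasible constraint.*

*(a) If $q\ge0$ everywhere, then $\mathcal S=\{m=0,\ \ell\ge0\}$.*

*(b) If $H\succeq0$ and $\inf q<0$, then $\mathcal S=\{q\le0\}$.*

*(c) If $H$ has an eigenvalue $-\nu<0$, then in suitable translated orthonormal coordinates $(t,w)$,*

$$q=\gamma+w^\top Qw-\nu t^2,\qquad\gamma\ge0,\quad Q\succeq0.$$

*The $t$-coefficient $c_t$ of $\ell$ is nonzero. With $t$ oriented so that $c_t>0$, we have $\mathcal S=\{q\le0,\ t\ge0\}$.*

*The constraint is strictly feasible exactly in cases (b) and (c).*

*Proof.* (a) Feasibility gives $\min q=0$, and the minimizers are the zeros of $m$.

(b) The set $\{q<0\}$ is convex and dense in $\{q\le0\}$, and $\ell$ does not vanish on it. Suppose that $\ell<0$ there. Then any $y_0\in\mathcal S$ has $\ell(y_0)=0$ and $Ay_0+b=0$. This gives $q(y)=(y-y_0)^\top H(y-y_0)\ge0$, a contradiction.

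(c) Completing the square gives $q=q_+(w)-\nu t^2$. The homogenization of $q$ is nonnegative on a hyperplane, so it is not negative definite on any plane. Hence $q_+\ge0$, and translating $w$ gives the stated form. Since $H+cc^\top\succeq0$, we have $c_t\ne0$. The set $\{q<0\}$ has two components, and $\ell$ has the sign of $t$ on each. By convexity, $\mathcal S$ is the closure of the component with $t>0$. $\square$

In the hyperbolic type we use these coordinates, so that $m(y)=Hy$. We also use a standard fact.

**(L)** If a quadratic form has exactly one negative eigenvalue and is negative at $u$, then it is positive semidefinite on the orthogonal complement of $u$ with respect to the form.

**The slack.** Put $s_i=\lambda h_i\ge-0.92$. For $\lambda>0$, define $\theta_i(\lambda)$ by

$$\phi(\lambda,h_i)=\frac{\lambda(2+s_i-\theta_i/2)}{(1+s_i)^2}.$$

Then $\theta_i-\frac12=-2(1+s_i)^2(\phi-\phi_*)/\lambda$. Since $|s_i|/(1+s_i)\le11.5$, condition (4) gives

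$$\bigl|\theta_i-\tfrac12\bigr|\le\tfrac1{100},\qquad|\lambda\theta_i'|\le\tfrac2{200}(1+1+23)=\tfrac14. \tag{8}$$

Let $z=z_\lambda(y)$ and $r=m(z)=(I+\lambda H)^{-1}m(y)$. By (3),

$$y=z+\lambda r,\qquad q_\lambda(y)=q(z)+\frac\lambda2\sum_i\theta_ir_i^2. \tag{9}$$

The matrix $H_\lambda=\frac12\nabla^2q_\lambda$ has eigenvalues $h_iV_i$, where

$$V_i=1-h_i\phi(\lambda,h_i)=\frac{a_i}{2(1+s_i)^2},\qquad a_i=2+s_i\theta_i>0. \tag{10}$$

In the hyperbolic type, $q_\lambda(y)=\gamma+y^\top H_\lambda y$. Thus $\Omega=\{q_{\lambda_0}\le0,\ t\ge0\}$ is convex.

**Retraction.** With $s=\lambda h$,

$$\partial_\lambda\phi_*=\frac{7+s}{4(1+s)^3}\ge\frac1{4(1+s)^2}.$$

By (4), $q_\lambda(y)$ therefore decreases strictly in $\lambda$ whenever $m(y)\ne0$. Also $q_0=q$, so $\mathcal S\subseteq\Omega$.

In the convex type, let $\lambda\to\infty$. Then $\phi(\lambda,h)\to1/h$ for $h>0$, and $\phi(\lambda,0)\to\infty$. Hence $q_\lambda(y)\to\inf q<0$. In both types, $\lambda(y)$ thus exists and is locally bounded on $\Omega$, and it vanishes exactly on $\mathcal S$.

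By (9), $q(Z(y))\le0$. In the hyperbolic type, the $t$-coordinate of $Z(y)$ is $t/(1-\lambda\nu)\ge0$. So $Z$ is a retraction onto $\mathcal S$.

The multiplier satisfies

$$q_\lambda(y)\le0,\qquad\lambda\,q_\lambda(y)=0. \tag{11}$$

These conditions pass to limits. They determine $\lambda$ when $m(y)\neq0$, and $z_\lambda(y)=y$ for every $\lambda$ when $m(y)=0$. Hence $Z$ is continuous.

**Nonexpansiveness.** Move along a segment in $\Omega\setminus\mathcal S$, where $\lambda>0$, $q_\lambda(y)=0$, and $m(y)\ne0$. Set

$$v_i=r_i\dot\lambda,\qquad\zeta_i=\theta_i+\lambda\theta_i',\qquad\xi_i=\dot z_i+\frac{\zeta_iv_i}{2a_i}.$$

Differentiating (9), with $\dot r=H\dot z$, gives

$$\dot y_i=(1+s_i)\dot z_i+v_i,\qquad\sum_ia_ir_i\xi_i=0. \tag{12}$$

We claim that

$$\sum_is_ia_i\xi_i^2\ge0. \tag{13}$$

This is immediate in the convex type. In the hyperbolic type, let $u_i=(1+s_i)\xi_i$. The sum in (13) equals $2\lambda u^\top H_\lambda u$, and (12) gives $u^\top H_\lambda y=0$. Suppose that $u^\top H_\lambda u<0$. Then (L) and $y^\top H_\lambda y=-\gamma\le0$ force $H_\lambda y=0$. This contradicts $m(y)\ne0$ and proves (13).

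Now drop the index and put $X=s\dot z$. Expanding, and then using $s/a\le1/\theta$, we obtain

$$\begin{aligned}\dot y^2-\dot z^2-av\xi-sa\xi^2&=(1-\theta)X^2+(2-\theta-\zeta)Xv+\Bigl(1-\frac\zeta2-\frac{s\zeta^2}{4a}\Bigr)v^2\\&\ge(1-\theta)X^2+(2-\theta-\zeta)Xv+\Bigl(1-\frac\zeta2-\frac{\zeta^2}{4\theta}\Bigr)v^2.\end{aligned}$$

The last form has leading coefficient $1-\theta>0$ and determinant

$$\frac{\theta^2(1-\theta)-(\lambda\theta')^2}{4\theta},$$

which is positive by (8). So the left side is nonnegative for every index. Summing and applying (12) and (13) gives $\|\dot z\|\le\|\dot y\|$. $\square$

## Appendix C. Proof of Proposition 3

Here $C$ denotes absolute constants, and $\eta\le1/100$ is a small positive rational constant fixed below. Put $\rho=1+\eta$. Let $J=O(\log2n)$ be the least integer with $\delta:=\rho^{-J}\le\eta^2/n^3$.

**Scales of the spectrum.** Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $H$, and write $\det(I+\tau H^2)=\sum_ke_k\tau^k$. For $1\le k\le\operatorname{rank}H$, define $\mu_k=\sqrt{e_k/e_{k-1}}$.

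Every $k$-element index set contains an index at least $k$, so $e_k\le n\sigma_k^2e_{k-1}$. Every $(k-1)$-element set omits an index at most $k$, so $ke_k\ge\sigma_k^2e_{k-1}$. Thus

$$\sigma_k^2/n\le\mu_k^2\le n\sigma_k^2. \tag{14}$$

**An approximation for one scale.** For $\mu>0$ and $h\ne0$, define

$$\phi^\mu(\lambda,h)=\begin{cases}7\lambda/4,&\lambda\le\rho^{-J}/\mu,\\[2pt] \phi_*(\lambda,h),&\lambda=\rho^j/\mu,\ \ |j|<J,\\[2pt] \dfrac1h-\dfrac1{4\lambda h^2},&\lambda\ge\rho^J/\mu,\end{cases}$$

and interpolate linearly on the cells between consecutive nodes $\rho^j/\mu$. Only cells that meet $\Lambda$ are used. On these, $s=\lambda h\ge-0.93$ for every eigenvalue $h$. With $W=h^2/\mu^2+\mu^2/h^2$, we claim that

$$\operatorname{err}(\phi^\mu)\le C(\eta+\delta W/\eta). \tag{15}$$

Let $E=\phi^\mu-\phi_*$. On the two outer pieces, direct calculation gives:

| Piece | $(1+s)^2E/\lambda$ | $(1+s)^2\partial_\lambda E$ |
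|---|---|---|
| First | $\dfrac{10s+7s^2}4$ | $\dfrac{s(20+21s+7s^2)}{4(1+s)}$ |
| Last | $\dfrac{2s-1}{4s^2}$ | $\dfrac{1+3s-4s^2}{4s^2(1+s)}$ |

On the first piece $|s|\le\delta|h|/\mu$, and on the last $1/|s|\le\delta\mu/|h|$. All four entries are therefore at most $C\delta W$ in absolute value.

A cell has relative length $\eta$, and $1+s$ varies on it by a factor less than two. Moreover,

$$|\lambda\,\partial_\lambda^2\phi_*|=\frac{|s|(10+s)}{2(1+s)^4}\le\frac C{(1+s)^2}.$$

So linear interpolation of $\phi_*$ contributes at most $C\eta$ to the error. The changed values at the two end nodes contribute at most $C\delta W/\eta$. This proves (15).

**Blending the scales.** Let $W_k$ be the value of $W$ for $\mu=\mu_k$. Set $\phi(\lambda,0)=7\lambda/4=\phi_*(\lambda,0)$, and for $h\ne0$ set

$$\phi(\lambda,h)=\sum_kw_k(h)\,\phi^{\mu_k}(\lambda,h),\qquad w_k=\frac{W_k^{-2}}{\sum_jW_j^{-2}}. \tag{16}$$

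For a nonzero eigenvalue $h$, (14) gives some $W_j\le2n$. Hence $w_k\le4n^2W_k^{-2}$. Since $W_k\ge2$, it follows that $\sum_kw_kW_k\le2n^3$. The weights do not depend on $\lambda$, so (15) gives

$$\operatorname{err}(\phi)\le C(\eta+2n^3\delta/\eta)\le3C\eta.$$

Fixing $\eta$ small enough makes $\phi$ admissible.

There are at most $n(2J+1)$ breakpoints. Between them, (16) is a combination of $\lambda^{-1}$, $1$, and $\lambda$ with coefficients rational in $h$. To obtain $\Phi$, substitute $H$ for $h$, use pseudoinverses for division, and add $\frac74\lambda(I-HH^+)$. No eigenvalue is computed.

**Choice of $\lambda_0$.** In the hyperbolic type, let

$$T(\tau)=-\frac{\det(\tau I+H)}{\sqrt{\det(\tau^2I+H^2)}}=\frac{\nu-\tau}{\sqrt{\nu^2+\tau^2}}\prod_{h_i\ge0}\frac{\tau+h_i}{\sqrt{\tau^2+h_i^2}},\qquad\tau>0.$$

Each factor of the product is at least one. Hence $T(\tau)\le0$ for $\tau\ge\nu$, and $T(\tau)\ge1/200$ for $\tau\le0.99\nu$. Define

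$$\hat\nu=\max\bigl\{\tau\min\{1,200[T(\tau)]_+\}:\ \tau=\mu_k\rho^j,\ k\le\operatorname{rank}H,\ |j|\le J\bigr\}.$$

By (14) and $\rho\le1.01$, one of these $\tau$ lies in $[0.98\nu,0.99\nu]$. Thus $0.98\nu\le\hat\nu\le\nu$, and $\lambda_0=0.9/\hat\nu$ is valid. $\square$

## Appendix D. Proof of Proposition 4

**A flat representation of $\Omega$.** Write $\bar H=H_{\lambda_0}$. By (10) and $\theta_i\le1$,

$$2\lambda_0h_iV_i\le1-(1+\lambda_0h_i)^{-2}.$$

So $2\lambda_0\bar H\preceq I$, and its eigenvalue in the $t$-direction is at most $-99$.

Let $u=(I+\lambda_0H)^{-1}c=(u_t,u_w)$. Then $u_t\ge10c_t>0$. The form $H$ is nonnegative on $c^\perp$, which gives $\nu(c_w^\top w)^2\le c_t^2\,w^\top Qw$ for every $w$. Take $w=(I+\lambda_0Q)^{-1}u_w$, for which $c_w^\top w=\|u_w\|^2$ and $w^\top Qw\le\|u_w\|^2/(4\lambda_0)$. This yields

$$\|u_w\|^2\le\frac{c_t^2}{4\lambda_0\nu}\le\frac{u_t^2}{100}.$$

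Consequently,

$$\omega^2:=-u^\top\bar Hu\ge\frac{99u_t^2-\|u_w\|^2}{2\lambda_0}\ge\frac{64\|u\|^2}{2\lambda_0}. \tag{17}$$

With $\omega>0$, define the closed-form quantities

$$\bar c=-\frac{\bar Hu}\omega,\qquad\bar\ell(y)=-\frac{u^\top\nabla q_{\lambda_0}(y)}{2\omega},\qquad\varrho(y)=\sqrt{q_{\lambda_0}(y)+\bar\ell(y)^2}.$$

The matrix $\pi=I-u\bar c^\top/\omega$ projects along $u$ onto the $\bar H$-orthogonal complement of $u$, and $\|\pi\|\le\|u\|\|\bar c\|/\omega$. In the coordinates of Lemma 9,

$$\bar\ell(y)=\bar c^\top y,\qquad\varrho(y)^2=\gamma+y^\top\pi^\top\bar H\pi y.$$

By (L) and (17), $0\preceq\pi^\top\bar H\pi\preceq(\|\bar c\|^2/64)I$. Hence $\varrho(y)=\|\bar Ay+\bar b\|$ with $\|\bar A\|\le\|\bar c\|/8$.

The set $\{\varrho\le\bar\ell\}$ contains large positive multiples of $u$, and $\bar c_t>0$. By Lemma 9(c), it equals $\Omega$. After dividing $\varrho$ and $\bar\ell$ by $\|\bar c\|$, we may assume $\|\bar c\|=1$ and $\|\bar A\|\le1/8$.

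**The two steps.** Let $\varphi=\varrho-\bar\ell$ and

$$G_1(y)=y+[-\bar\ell(y)]_+\,\bar c,\qquad G_2(y)=y-\tfrac32[\varphi(y)]_+\nabla\varphi(y),\qquad G=G_2\circ G_1,$$

where $G_2(y)=y$ if $\varphi(y)\le0$. Both steps fix $\Omega$, and $G_1$ is the projection onto the half-space $\{\bar\ell\ge0\}$.

Consider a point of this half-space with $\varphi>0$. There $\varphi\le\varrho$, $\|\nabla\varphi\|\le9/8$, and $0\preceq\nabla^2\varrho\preceq\bar A^\top\bar A/\varrho$. Hence

$$0\preceq\nabla\varphi\nabla\varphi^\top+\varphi\nabla^2\varrho\preceq\tfrac{82}{64}I\preceq\tfrac43I,$$

so $\|DG_2\|\le1$. As $G_2$ is continuous on the half-space, it is nonexpansive there.

The step $G_2$ increases $\bar\ell$ by at least $\frac32\cdot\frac78\varphi$, and it increases $\varrho$ by at most $\frac18\cdot\frac32\cdot\frac98\varphi$. Thus $\varphi(G_2(y))\le(1-\frac{141}{128})\varphi(y)<0$, and $G$ maps into $\Omega$. $\square$

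## Appendix E. Proofs of Theorem 5, Corollary 6, and Theorem 7

**Proof of Theorem 5.** The type is determined by testing $H$ and the homogenization of $q$ for positive semidefiniteness. These are sign tests on characteristic polynomials. In the degenerate type, the layer is a composition of two explicit projections. Otherwise, Propositions 2–4 show that (6) is a closed-form nonexpansive retraction with polynomially many operations. The only square roots that depend on $y$ are $\varrho$ and the one in the quadratic formula.

It remains to prove joint continuity. We first show that $\Phi$ is continuous in $(\lambda,H)$. Put $\mu_k=0$ for $k>\operatorname{rank}H$. By (14), each $\mu_k$ is continuous in $H$. Take a convergent sequence of pairs $(\lambda,H)$, and pass to a subsequence along which orthonormal eigenbases converge. If a positive scale $\mu_k$ tends to zero, then eventually $\phi^{\mu_k}=7\lambda/4$. There are two cases for an eigenvalue $h$.

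- If $h$ has a nonzero limit, the vanishing scales have weights tending to zero, and the other terms of (16) converge.
- If $h\to0$, each nonvanishing scale has weight $O(h^4)$ and $\phi^{\mu_k}=O(h^{-2})$. Hence $\phi\to7\lambda/4$.

So $\Phi$ is continuous.

Hyperbolic constraints form an open set, on which $\hat\nu$, $\lambda_0$, and $G$ are continuous and the multipliers are locally bounded. Passing to the limit in (11) gives joint continuity there.

Now fix a constraint of convex type and a point $y$. Choose $\bar\lambda$ with $q_{\bar\lambda}(y)<0$. By convexity, $q_{\bar\lambda}<0$ on the segment from $y$ to a strictly feasible point, and this persists under small perturbations of $y$ and the coefficients. If the perturbed constraint is hyperbolic, then $\nu$ is small, so $\lambda_0>\bar\lambda$. Then $q_{\lambda_0}<0$ on the segment, so the segment stays in the sheet $\Omega$ and $G$ fixes the perturbed point. In either type the multiplier is at most $\bar\lambda$, and (11) again gives continuity. $\square$

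**Proof of Corollary 6.** Part (a) follows from Theorem 5 and $R_x(f^\star(x))=f^\star(x)$.

For (b), induction shows that each $R^{(j)}$ is a nonexpansive retraction. Put $y^*=\Pi_{\mathcal S}(y)$ and $\Delta_j=R^{(j)}(y)-y^*$. Since $R^{(j)}(y)\in\mathcal S$, we have $(y-y^*)^\top\Delta_j\le0$. Therefore

$$(j+1)^2\|\Delta_{j+1}\|^2\le\|y-y^*+j\Delta_j\|^2\le\|y-y^*\|^2+j^2\|\Delta_j\|^2 .$$

As $\|\Delta_1\|\le\|y-y^*\|$, induction gives $j^2\|\Delta_j\|^2\le j\|y-y^*\|^2$. $\square$

**Proof of Theorem 7.** Separability gives $U$ full row rank, so $UU^+=I$. Hence $U_iR(y)=R_i(U_iy)$, and (7) is a retraction.

The Lipschitz bound follows the argument of Oh et al. (2026). The layer preserves the component of $y$ in $\ker U$. On the orthogonal complement, it is the composition of $U$, a nonexpansive map, and $U^+$. Its Lipschitz constant is thus at most $\|U\|\|U^+\|=\kappa_+(U)$.

Finally, $M=DU$ with $D=\operatorname{blkdiag}(M_iU_i^\top)$ and $\|D\|\le\|M\|$. The matrices $M$ and $U$ have the same rank, so $\|U^+\|\le\|D\|\|M^+\|\le\kappa_+(M)$. Also $\|U\|\le\sqrt p$. $\square$

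## Appendix F. Proof of Theorem 8

We construct SOC sets whose only common point cannot be computed by the layer. We then make the constraints separable by a small perturbation.

**Step 1: a number the layer cannot compute.** Let $\mathbb K_0$ be the field generated by the finitely many constants of the layer. Choose a real monic quintic $P$ whose coefficients are algebraically independent over $\mathbb K_0$. Such quintics are dense. In case (a), we may therefore require roots $\beta_1<0<\beta_2<\dots<\beta_5$. In case (b), we require exactly one real root $\beta_1$. The Galois group of $P$ over the field $\mathbb K_1$ generated by $\mathbb K_0$ and the coefficients is $S_5$.

Let $\mathbb K\subset\mathbb R$ be the smallest field containing $\mathbb K_1$ that is closed under real radicals and real roots of polynomials of degree at most four. In case (b), also require closure under roots of polynomials that have only real roots. We claim that $\beta_1\notin\mathbb K$.

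Each element of $\mathbb K$ lies in a finite tower of such extensions. Each step $F\subset F'$ lies inside a Galois extension $L/F$ that is solvable or, in case (b), real. Suppose that $\operatorname{Gal}(P/F)\supseteq A_5$. Then $P$ does not split in $L$, so $\operatorname{Gal}(P/L)$ is a nontrivial normal subgroup of $\operatorname{Gal}(P/F)$. It therefore contains $A_5$, and so does $\operatorname{Gal}(P/F')$. Thus $P$ stays irreducible along the tower, which proves the claim.

**Step 2: sets that meet in one point.** We construct strictly feasible SOC sets $T_1,\dots,T_p\subset\mathbb R^N$, with coefficients in $\mathbb K$ and injective constraint matrices, such that $T_1$ is compact and

$$T_1\cap\dots\cap T_p=\{\xi_*\},\qquad\xi_*\notin\mathbb K^N. \tag{18}$$

*Case (a), with $N=9$.* Choose rationals with $0<\delta_1<\beta_2<\delta_2<\dots<\beta_5<\delta_5$. Following Löwner's inverse eigenvalue formula, put

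$$D=\operatorname{diag}(\sqrt{\delta_j}),\qquad c_j=\Bigl(\frac{P(\delta_j)}{\prod_{i\ne j}(\delta_j-\delta_i)}\Bigr)^{1/2},\qquad B=D^2-cc^\top.$$

Interlacing makes the radicands positive. The characteristic polynomial of $B$ agrees with $P$ at all five $\delta_j$, so it equals $P$. Let $e$ be an eigenvector for $\beta_1$. Since $e^\top Be<0$, we can normalize it by $c^\top e=1$.

On the affine space $\{(u,v)\in\mathbb R^5\times\mathbb R^5:c^\top v=1\}$, with coordinates $(u,v_2,\dots,v_5)$, define

$$T_1:\ \|(u,Dv)\|\le c^\top v,\qquad T_2:\ \|(Du,Bv)\|\le c^\top u.$$

The matrices $D$ and $B$ are invertible, so both constraint matrices are injective and $T_1$ is compact. The associated quadratics are

$$q_1=\|u\|^2+v^\top Bv,\qquad q_2=u^\top Bu+v^\top B^2v.$$

The point $(0,e)$ is strictly feasible for $T_1$, and $(\tau e,e)$ is strictly feasible for $T_2$ when $\tau$ is large. Furthermore,

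$$q_2-\beta_1q_1=u^\top(B-\beta_1I)u+v^\top B(B-\beta_1I)v.$$

Both matrices on the right are positive semidefinite with kernel $\mathbb Re$. Since $-\beta_1>0$, a common point has $u,v\in\mathbb Re$ and $q_1=q_2=0$. The only such point with $c^\top v=1$ and $c^\top u\ge0$ is $(\sqrt{-\beta_1}\,e,\ e)$. It satisfies $(c^\top u)^2=-\beta_1\notin\mathbb K$, which proves (18).

The same matrices justify the remark in Section 2. The projection of the origin onto $\{v:\|(1,Dv)\|\le c^\top v\}$ has squared norm $-1/\beta_1\notin\mathbb K$, so no extended closed form computes it.

*Case (b), with $N=4$.* Let $\Gamma$ be the companion matrix of $P$ with eigenvectors $v_j=(1,\beta_j,\dots,\beta_j^4)^\top$, where $\beta_3=\bar\beta_2$ and $\beta_5=\bar\beta_4$. Consider the real symmetric matrices $B$ with $v_j^\top Bv_j=0$ for all $j$. This condition says that $P(\tau)$ divides $\sum_{k,l=0}^4B_{kl}\tau^{k+l}$, so it defines a linear space over $\mathbb K_1$.

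In eigenbasis coordinates $(\alpha_1,\dots,\alpha_5)$, the real form $\alpha_2\alpha_3+\alpha_4\alpha_5$ belongs to this space and is positive definite on the real range of $\Gamma-\beta_1I$. By density, some $B$ with entries in $\mathbb K_1$ has both properties. Let

$$Q(a,b)=\Gamma^\top B\Gamma-a(\Gamma^\top B+B\Gamma)+bB.$$

Then $v_1^\top Q(a,b)v_1=0$ for all $a,b$. Also, $Q(\beta_1,\beta_1^2)=(\Gamma-\beta_1I)^\top B(\Gamma-\beta_1I)$ is positive semidefinite with kernel $\mathbb Rv_1$.

Choose a small triangle with rational vertices $(a_i,b_i)$ that contains $(\beta_1,\beta_1^2)$, and set

$$T_i=\{\xi\in\mathbb R^4:\ (1,\xi)^\top Q(a_i,b_i)(1,\xi)\le0\},\qquad i=1,2,3.$$

Each $T_i$ contains $\xi_*=(\beta_1,\dots,\beta_1^4)$. A convex combination of the three inequalities shows that there is no other common point. For a small enough triangle, the quadratic parts are positive definite. The centers lie in $\mathbb K^4$ and so differ from $\xi_*$. Hence each $T_i$ is an ellipsoid with nonempty interior, and Cholesky factorization gives an SOC representation over $\mathbb K$.

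**Step 3: a separable perturbation.** For $y=(y_1,\dots,y_p)\in\mathbb R^{pN}$ and $\epsilon>0$, impose

$$y_1\in T_1,\qquad y_1+\epsilon y_i\in T_i\quad(i=2,\dots,p). \tag{19}$$

The map $y\mapsto(y_1,y_1+\epsilon y_2,\dots,y_1+\epsilon y_p)$ is invertible, with condition number $\Theta(1/\epsilon)$. So (19) is separable and strictly feasible, and $\kappa_+(M_\epsilon)=\Theta(1/\epsilon)$. The point $y^*=(\xi_*,0,\dots,0)$ is feasible for every $\epsilon$.

Run the layer on (19) with raw output $0$. We claim that, for all small $\epsilon$, it follows a single path of its decision tree, and that every computed value is a convergent Puiseux series in $\epsilon$ with coefficients in $\mathbb K$.

We use the Newton–Puiseux theorem. It states that the Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field, as do the convergent complex Puiseux series. The claim follows by induction on the operations.

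- A Puiseux series with real coefficients has constant sign for small $\epsilon>0$, so each sign test stabilizes.
- Arithmetic preserves the claim. So do real radicals, by the binomial series.
- A selected real root of a polynomial is, for small $\epsilon$, a Puiseux series with real coefficients in the algebraic closure $\overline{\mathbb K}$. Automorphisms of $\overline{\mathbb K}/\mathbb K$ act coefficientwise and permute the roots. If the degree is at most four, each coefficient thus has at most four conjugates, so it lies in $\mathbb K$.
- In case (b), all roots of the characteristic polynomial of a symmetric matrix are real series. Each of their coefficients therefore has only real conjugates, so it lies in $\mathbb K$.

Let $y(\epsilon)$ be the output, and suppose that $\epsilon y(\epsilon)\to0$. Since $y_1(\epsilon)\in T_1$ is bounded, it converges to its constant term, which lies in $\mathbb K^N$. By (19), this limit belongs to every $T_i$, contradicting (18).

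Some coordinate of $y(\epsilon)$ therefore has leading exponent at most $-1$. Since $R(y^*)=y^*$,

$$\operatorname{Lip}(R)\ge\frac{\|y(\epsilon)-y^*\|}{\|y^*\|}\ge\frac{\kappa_+(M_\epsilon)}C$$

for some $C>0$ and all small $\epsilon$. $\square$
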